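# A doubly logarithmic method for generalized network flow problems with concave polynomial gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum flow problem in a capacitated network where each arc delivers a concave nondecreasing polynomial of the amount sent, and surplus may be discarded at the nodes. We give a deterministic method that either detects infeasibility or meets the node constraints and the optimal value to within $\epsilon$. It uses $\mathrm{poly}(N,A,d)\,(\log\log(U/\epsilon))^4$ arithmetic operations and comparisons, where $N$ and $A$ count the nodes and arcs, $d$ bounds the degrees, and $U$ bounds the data. No constraint qualification or curvature bound is assumed, and cycle gains may be arbitrarily close to 1. Consequently, feasibility can be decided exactly, and the optimal value compared exactly with a rational number, in polynomial time with an oracle for the sign of an arithmetic circuit. Convex nondecreasing polynomial supply costs at the nodes are covered; separate costs on the arcs are not.

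## 1. Introduction

Let a directed graph have $N$ nodes and $A$ arcs, possibly parallel but without loops, and let one node $t$ be the *sink*. Each node $i$ has a supply $s_i$. Each arc $e$ has a finite capacity $c_e>0$ and a *gain function* $\gamma_e$. This is a polynomial of degree at most $d$ (with $d\ge2$) that is concave and nondecreasing on $[0,c_e]$. All data are rational. A *flow* is a vector $x$ with $0\le x_e\le c_e$, and its *surplus* at node $i$ is

$$g_i(x):=s_i+\sum_{e\text{ into }i}\gamma_e(x_e)-\sum_{e\text{ out of }i}x_e .$$

The concave generalized flow problem is

$$\text{maximize } g_t(x)\quad\text{over flows } x \text{ with } g_i(x)\ge0\ \ \forall\, i\ne t. \tag{P}$$

Piecewise polynomial concave gains reduce to this form by using one parallel arc per piece. So does the production of $y\in[0,c]$ units at node $i$ at a convex nondecreasing polynomial cost $f(y)$: add an arc from $i$ to $t$ with capacity $c$ and gain $f(c)-f(c-x)$, add $c$ to $s_i$, and subtract $f(c)$ from $s_t$. Thus (P) includes least-cost dispatch in a transport network with quadratic line losses.

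For linear gains and convex arc costs, Tseng and Bertsekas [17] bounded the work of $\epsilon$-relaxation by a polynomial in the network size, a logarithm of the tolerance, and a constant $\Gamma$ that blows up as a cycle gain approaches 1. Their experiments showed little sensitivity to ill-conditioned costs but a marked slowdown for gains near 1. With nonlinear gains this regime is unavoidable, since optimality tends to drive the product of marginal gains around a cycle to 1.

Nonlinear gains were studied by Truemper [16] and Shigeno [14]. Végh [18] gave a combinatorial algorithm for concave gains with $O(\log(1/\epsilon))$ dependence on the accuracy. Jiang, Li, Sidford and Zhang [10] recently improved the dependence on the network size and also allowed arc costs. Their bound likewise pays for each digit of accuracy. Bounds free of $\epsilon$ are known for linear gains [6], [20], and for separable quadratic costs under linear constraints [5], [19]. For nonlinear problems some dependence on $\epsilon$ must remain: Renegar [12] proved a lower bound of order $\log\log(1/\epsilon)$ for polynomial roots, and Hochbaum [8] carried it over to convex flow problems.

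The difference between $\log$ and $\log\log$ matters for (P). Take a path of $k$ unit-capacity arcs with gain $2x-x^2$, and put a supply $1-u$ at its first node. The sink receives $1-u^{2^k}$. For $u=1/2$, exponentially many digits are needed to distinguish the optimal value from 1. For $u=0$, a flow within $\epsilon$ of the optimal value can be at distance $\epsilon^{2^{-k}}$ from the optimal flow. The local theory of Newton's method does not cover such degeneracy.

Here we show that (P) can be solved to accuracy $\epsilon$ in a number of operations polynomial in $N$, $A$, $d$ and $\log\log(U/\epsilon)$, where $U$ bounds the data (Theorem 1). We deduce that its exact decision version lies in $\mathrm P^{\mathrm{PosSLP}}$ (Theorem 2). To our knowledge, both results are new even for quadratic gains. The only earlier bound we know for the exact problem is the general one for the existential theory of the reals, which was recently placed in the counting hierarchy [11].

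An *operation* is an addition, subtraction, multiplication, division or comparison. We do not count bit operations, since the output can need $\log(1/\epsilon)$ digits. Our polynomial in $N,A,d$ has high degree, so the improvement over [10], [18] concerns only the dependence on $U/\epsilon$.

The method rests on two ideas. First, at suitable prices, large changes of flow can occur only around cycles of gain nearly 1. An *ordinary* network problem therefore predicts the optimal flows on these cycles to higher order. Second, given such predictions, a contraction on the unknown scales of the node surpluses lets us jump directly to the accuracy at which a prediction first fails.

Several ingredients are borrowed. The node ranges of Sect. 2 are a nonlinear version of the max central path of [1]. The price test is that of fortified descent [13]. The link between gains and costs in an ordinary network is due to Truemper [15], and the use of Newton's step on a derivative near a cluster of roots follows [12]. Local piecewise linear approximation is as in [9]. The passage from very rapid convergence to exact decisions follows [2], [7]. We also use two algorithms as subroutines.

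**(LP)** [6] A linear program with at most two nonzero coefficients in each column, apart from bounds on the variables, or with at most two variables in each inequality, can be solved exactly in a number of operations polynomial in its dimensions.

**(QP)** [19] A capacitated ordinary network flow problem with separable convex quadratic (possibly linear) costs can be solved exactly in a number of operations polynomial in the network size.

Sect. 2 describes the method, Sect. 3 bounds its number of iterations, and Sect. 4 implements it and proves the main bound. Sect. 5 treats exact decisions. Logarithms have base 2. In any expression involving an arc $e$, its tail is $i$ and its head is $j$. An arc is *linear* if $\gamma_e$ is affine and *nonlinear* otherwise.

## 2. The anchor method

Set

$$H:=N+A,\qquad \kappa:=128d^4,\qquad \Lambda:=8\kappa^3H .$$

Until Theorem 1, we assume that a flow $x^0$ is known with $g_i(x^0)\ge1$ for all $i\ne t$. We fix a power of two $W=2^L\ge\Lambda$ that bounds all $c_e$, all $|\gamma_e|$ and $\gamma_e'$ on $[0,c_e]$, and all $|g_i|$ on flows. Let $v^*$ be the optimal value. The *gap* of a feasible flow $x$ is $v^*-g_t(x)$. Our goal is a feasible flow of gap at most $1/W$.

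For a nonlinear arc $e$ and an interval $J\subset[0,c_e]$ of length $|J|$, define

$$q_e:=-\gamma_e'',\qquad \beta_e(J):=|J|^2\max_J q_e .$$

We write $\beta_e(y,z)$ when $J$ has endpoints $y,z$, and we drop $e$ when it is clear. The following lemma collects what we need about $\beta$.

**Lemma 1.** *Let $e$ be nonlinear and let $J,J'\subset[0,c_e]$ be intervals.*

*(a) If $J'\subset J$, then $\beta(J')\le(|J'|/|J|)^2\beta(J)$. On $J$, the chord over $J$ and the tangent at any point of $J$ differ from $\gamma$ by at most $\beta(J)$.*

*(b) At the midpoint of $J$, $\gamma$ exceeds its chord by at least $\beta(J)/\kappa$.*

*(c) If $J\cap J'\neq\emptyset$, then $\beta(J\cup J')\le\kappa\max\{\beta(J),\beta(J')\}$.*

*(d) Given $a\in[0,c_e]$ and $\sigma\ge W^{-O(1)}$, one can compute in $O(d^2\log L)$ operations an interval $\mathcal B_e(a,\sigma)\subset[0,c_e]$ containing every $y$ with $\beta(a,y)\le\sigma$. Its $\beta$-value is at most $\kappa^2\sigma$, and is at least $\sigma$ unless the interval is $[0,c_e]$.*

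*Proof.* Part (a) follows from the definition and Taylor's formula. Markov's inequality [4] gives $|q'|\le2d^2\max_Jq/|J|$ on $J$. Hence $q\ge\frac12\max_Jq$ on a subinterval of length $|J|/(4d^2)$. The excess in (b) equals $\frac12\int_Jq(z)\,\mathrm{dist}(z,\partial J)\,dz$, and that subinterval contributes at least $\beta(J)/\kappa$. For (c), take the corresponding subinterval of $J\cup J'$. One of $J,J'$ covers at least half of it, which gives the bound.

For (d), let $Y(y):=\gamma(a)+\gamma'(a)(y-a)-\gamma(y)$. This function increases strictly away from $a$. Writing it as the integral of $q(z)|y-z|$ between $a$ and $y$ gives

$$2\beta(a,y)/\kappa\le Y(y)\le\beta(a,y).$$

As right endpoint take $c_e$ if $Y(c_e)\le2\sigma$, and otherwise a point where $\sigma\le Y\le2\sigma$. Choose the left endpoint similarly. The stated properties follow from the last display and (c).

To find such a point, let $Y(a+z)=\sigma$, so that $\sigma/W\le z\le W$. Binary search on the exponent of $z$, followed by $O(\log d)$ bisections, gives $z'$ with $z\le z'\le(1+1/(4d^2))z$. Chebyshev's growth inequality [4] gives $Y(a+z')\le\sigma T_d(1+1/(2d^2))\le\sigma\cosh1<2\sigma$, where $T_d$ is the Chebyshev polynomial. □

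For the analysis, fix an optimal flow $x^*$ that maximizes $\sum_i g_i$ among optimal flows. Then

$$\text{no flow } y \text{ has } g(y)\ge g(x^*) \text{ and } g(y)\ne g(x^*). \tag{1}$$

For $\Delta\ge0$, put $h_i^\Delta:=g_i$ for $i\ne t$ and $h_t^\Delta:=g_t-v^*+\Delta$. These functions are concave. Define the level set and the *range* of node $i$ by

$$K(\Delta):=\{y\text{ a flow}\mid h^\Delta(y)\ge0\},\qquad E_i(\Delta):=\max_{y\in K(\Delta)}h_i^\Delta(y).$$

In particular, $E_t(\Delta)=\Delta$.

**Lemma 2.** *(a) $E_i$ is nondecreasing, and $E_i(\rho\Delta)\le\rho E_i(\Delta)$ for $\rho\ge1$. If $\Delta\le2W$, then $\Delta/(2W)\le E_i(\Delta)\le2W$.*

*(b) Some $z\in K(\Delta)$ has $h_i^\Delta(z)\ge E_i(\Delta)/N$ for all $i$.*

*(c) If $y,y'\in K(\Delta)$ and $e$ is nonlinear, then $\beta_e(y_e,y'_e)\le\kappa E_j(\Delta)$.*

*Proof.* For the scaling inequality in (a), replace $y\in K(\rho\Delta)$ by $x^*+(y-x^*)/\rho$. For the lower bound, mix $x^*$ with $x^0$, giving weight $\Delta/(2W)$ to $x^0$. The rest of (a) is immediate. For (b), average the $N$ maximizers. For (c), the midpoint of $y$ and $y'$ lies in $K(\Delta)$, and by Lemma 1(b) its value of $h_j^\Delta$ is at least $\beta_e(y_e,y_e')/\kappa$. □

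Let $x$ be feasible with gap $\Delta$. Then $h_t^\Delta=g_t-g_t(x)$ is known to the algorithm. For prices $p\ge0$, define the *loss* of arc $e$ at $y\in[0,c_e]$ by

$$\lambda_e(y):=\max_{0\le w\le c_e}\{p_j\gamma_e(w)-p_iw\}-\big(p_j\gamma_e(y)-p_iy\big).$$

It is convex and nonnegative. By cancellation, the quantity

$$Q(p):=\sum_e\lambda_e(y_e)+\sum_ip_ih_i^\Delta(y) \tag{2}$$

does not depend on the flow $y$, and it equals $\max_y\sum_ip_ih_i^\Delta(y)$. We call $p$ *balanced* for $x$ if

$$Q(p)\le H,\qquad \tfrac14\le p_iE_i(\Delta)\le H,\qquad p_i<2HW^2\qquad\forall\, i. \tag{3}$$

The bound $p_iE_i(\Delta)\le H$ already follows from (2) and $Q(p)\le H$.

The method maintains a feasible flow and balanced prices. In each iteration it chooses, for each nonlinear arc, an estimate $a_e$ of $x_e^*$, called its *anchor*. We write $\tau_k(y):=\gamma_e^{(k)}(y)/k!$.

**Anchor method – general form**

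**Initialization:** Set $x:=x^0$. Find balanced prices $p$, or certify that the gap is at most $1/W$ and stop.

**Step 1 (windows and models):** For each linear arc, put $I_e:=[0,c_e]$ and $\tilde\gamma_e:=\gamma_e$. For each nonlinear arc do the following.

- Put $I_e:=\mathcal B_e(x_e,\kappa H/p_j)$.
- Choose as the *order* of $e$ an index $k\in\{2,\dots,d\}$ maximizing $|\tau_k(x_e)|(2d|I_e|)^k$. Put $n_e:=x_e-\gamma_e^{(k-1)}(x_e)/\gamma_e^{(k)}(x_e)$.
- If $k=2$ and $|n_e-x_e|>2|I_e|$, call $e$ *free*. Otherwise let $a_e$ be the point of $I_e$ nearest to $n_e$.
- If $k=2$, let $\tilde\gamma_e$ be the quadratic Taylor polynomial of $\gamma_e$ at $x_e$, minus $\eta_e:=\sum_{l\ge3}|\tau_l(x_e)||I_e|^l$. If $k\ge3$, let $\tilde\gamma_e$ interpolate $\gamma_e$ piecewise linearly at $a_e$ and the endpoints of $I_e$.

**Step 2 (prediction):** Find $\hat x$ minimizing $\sum_e(p_iy_e-p_j\tilde\gamma_e(y_e))$ over all $y\in\prod_eI_e$ for which the numbers $p_i(y_e-x_e)$ form an ordinary circulation. Put $a_e:=\hat x_e$ for each free arc.

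**Step 3 (jump):** Either find a feasible flow of gap at most $1/W$ and stop, or find a feasible flow $x^+$ of gap $\Delta^+\le\Delta$, with balanced prices $p^+$, such that some nonlinear arc $e$ satisfies

$$E_j(\Delta^+)\le\Lambda^3\min\{\beta_e(a_e,x_e^*),\ \Lambda^{-4}E_j(\Delta)\}. \tag{4}$$

Replace $(x,p)$ by $(x^+,p^+)$ and go to Step 1.

Step 2 is an instance of (QP). The initialization and Step 3 are implemented in Sect. 4, without knowledge of $x^*$ or $v^*$. We record three observations, abbreviating $E_i(\Delta)$ to $E_i$.

1. By (3) and Lemmas 1(d) and 2(c), each nonlinear arc has $x_e^*\in I_e$ and
$$p_j\beta(I_e)\le\Lambda/8,\qquad\beta(I_e)\le\Lambda E_j,\qquad\beta(I_e)\ge E_j\ \text{ unless } I_e=[0,c_e]. \tag{5}$$

2. Each model is concave, and for nonlinear arcs $0\le\gamma_e-\tilde\gamma_e\le\beta(I_e)$ on $I_e$. For order 2 the difference lies in $[0,2\eta_e]$, and the choice of the order gives $2\eta_e\le|\tau_2(x_e)||I_e|^2$.

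3. Step 2 minimizes the sum of the model losses $\tilde\lambda_e:=\lambda_e+p_j(\gamma_e-\tilde\gamma_e)$. Comparison with $y=x$ gives $\sum_e\lambda_e(\hat x_e)\le H+A\Lambda/8\le\Lambda^2$. Also $\sum_e\lambda_e(x_e^*)\le H$ by (2). Thus
$$0\le\lambda_e\le\Lambda^2\quad\text{between } x_e^*\text{ and }\hat x_e. \tag{6}$$

## 3. Termination of the anchor method

We will show that each iteration moves some node range rapidly toward or away from one of a few fixed numbers. In this section, $G$ denotes a bound of the form $\Lambda^{Cd}$, where the absolute constant $C$ may change between occurrences.

For a nonlinear arc $e$, put

$$\alpha_l:=|\tau_l(x_e^*)|,\qquad M(w):=\max_{2\le l\le d}\alpha_lw^l .$$

For $1\le k<l\le d$ with $\alpha_k,\alpha_l>0$, let $w_{kl}>0$ solve $\alpha_kw^k=\alpha_lw^l$. The *critical values* of $e$ are the numbers $M(w_{kl})$ and $\beta_e([0,c_e])$. There are at most $d^2$ of them, and they do not change during the method.

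In a given iteration, let $T_e$ be the distance from $\log E_j$ to the nearest logarithm of a critical value of $e$. Put

$$\theta_e:=2^{-T_e/d},\qquad r_e:=\tilde\lambda_e(x_e^*)-\lambda_e(x_e^*).$$

For linear arcs $r_e=0$. The first proposition shows that, away from critical values, the models and the anchors from Step 1 are accurate.

**Proposition 1.** *Each nonlinear arc $e$ has $r_e\le G\theta_e$. Moreover, either $\beta_e(a_e,x_e^*)\le G\theta_eE_j$, or $e$ is free and*

$$q_e\le3|\tau_2(x_e)|,\qquad\gamma_e'\ge\frac{E_j}{G\theta_e|I_e|}\qquad\text{on } I_e. \tag{7}$$

*Proof.* Drop the index $e$ and put $\ell:=|I|$. We have $r\le p_j\beta(I)$ and $\beta(a,x^*)\le\beta(I)$. By (5), we may therefore assume that $\theta\le\Lambda^{-Cd}$ for a sufficiently large absolute constant $C$. If $I=[0,c]$, then $\beta(I)$ is a critical value not exceeding $\Lambda E_j$. It is then at most $\theta E_j$, and we are done. So assume that $E_j\le\beta(I)\le\Lambda E_j$.

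Let $M(w)=E_j$. Taylor's formula gives $\beta(I)\le d^3M(\ell)$. Repeated use of Markov's inequality gives $\alpha_l\ell^l\le(2d^2)^l\beta(I)$ for $l\ge2$. Hence $w/\Lambda\le\ell\le\Lambda^2w$.

Multiplying the argument of $M$ by $\rho\ge1$ multiplies its value by at most $\rho^d$. So $w$ differs from every $w_{kl}$ by a factor of at least $1/\theta$. Put $\theta':=\Lambda^2\theta$ and $m_l:=\alpha_l\ell^l$. It follows that any two nonzero terms among $m_1,\dots,m_d$ differ by a factor of at least $1/\theta'$.

Let $m_k$ be the largest of $m_2,\dots,m_d$. For $y\in I$ and $u:=(y-x^*)/\ell$, expansion at $x^*$ gives

$$\Big|\tau_l(y)\ell^l-\binom kl\tau_k(x^*)\ell^ku^{k-l}\Big|\le2^{d+1}\theta'm_k\qquad(2\le l\le d), \tag{8}$$

where the subtracted term is zero for $l>k$. Since $\binom kl\le d^{k-l}$ and $\theta$ is small, (8) at $y=x$ shows that the order chosen in Step 1 is $k$. If $k=2$, it also gives $r\le2p_j\eta\le G\theta p_jm_2\le G\theta$.

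Suppose that $k\ge3$, or that $k=2$ and $m_1\le\theta'm_2$. In the second case (8) holds for $l=1$ too. Dividing (8) for $l=k-1$ by (8) for $l=k$ gives $|n-x^*|\le G\theta\ell$. So $e$ is not free, and $|a-x^*|\le G\theta\ell$. Lemma 1(a) gives $\beta(a,x^*)\le G\theta E_j$. If $k\ge3$, the interpolation error gives

$$r\le p_j\,|a-x^*|\,\ell\max_Iq\le G\theta .$$

In the remaining case, $k=2$ and $m_1\ge m_2/\theta'$. By (8), $q$ is within a factor $1.1$ of $2\alpha_2$ throughout $I$. This gives the first part of (7). It also gives, on $I$,

$$\ell\gamma'\ge m_1-3m_2\ge\frac{m_2}{2\theta'}\ge\frac{\beta(I)}{6\theta'} .$$

The second part of (7) follows. Finally, $|n-x|=\gamma'(x)/q(x)>2\ell$, so $e$ is free. □

The next proposition treats the prediction of Step 2. A large error on a free arc can be blamed on other arcs only when their node ranges are tied to its own.

**Proposition 2.** *Let $e$ be free, put $\delta:=|\hat x_e-x_e^*|$, and suppose that $D:=p_i\delta\ge\Lambda^4$. Then $e$ lies on a simple cycle $C$, whose arcs may point either way, such that*

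$$p_j|\tau_2(x_e)|\delta^2\le\Lambda\sum_{f\in C}r_f+\Lambda^8/D, \tag{9}$$

*and, for all nodes $u,v$ of $C$ and all $\Delta'\in[0,\Delta]$,*

$$p_uE_u(\Delta')\le4p_vE_v(\Delta'). \tag{10}$$

*Proof.* For each arc $f$, put $\zeta_f:=p_{\mathrm{tail}(f)}(\hat x_f-x_f^*)$, and regard $\zeta$ as a signed ordinary flow. By the constraint in Step 2, its net inflow at a node $v$ is unchanged if $\hat x$ is replaced by $x$. That inflow therefore equals

$$p_v\big(h_v^\Delta(x)-h_v^\Delta(x^*)\big)+\sum_{f\text{ into }v}\big(\lambda_f(x_f)-\lambda_f(x_f^*)\big).$$

By (2), the absolute values of these inflows sum to at most $2H$. Decompose $\zeta$ conformally [13] into paths of total value at most $H$ and at most $A$ simple cycles. Some cycle $C$ through $e$ has value at least

$$\omega:=D/(2A)\ge8N\Lambda^2.$$

List its arcs $f_1,\dots,f_m$ in the direction of $\zeta$, with $f_k$ leading from node $v_k$ to node $v_{k+1}$ and $v_{m+1}=v_1$.

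To *push $s$* on $f_k$ means to move its flow from $x^*$ toward $\hat x$ by $s/p_{\mathrm{tail}(f_k)}$. This is possible for $0\le s\le\omega$. Let $\psi_k(s)$ be the resulting change in loss. By (6) and convexity,

$$|\psi_k|\le\Lambda^2,\qquad\psi_k(s)\le\Lambda^2s/\omega,\qquad\psi_k\text{ is }(4\Lambda^2/\omega)\text{-Lipschitz on }[\omega/4,3\omega/4]. \tag{11}$$

Measure the surplus of each node at its price. On a forward arc the push removes $s$ from $v_k$ and adds $s-\psi_k(s)$ to $v_{k+1}$. On a backward arc it removes $s+\psi_k(s)$ and adds $s$.

Push $s_1:=\omega/2$ on $f_1$, and choose $s_2,\dots,s_m$ successively so that the surpluses of $v_2,\dots,v_m$ are unchanged. The intermediate value theorem permits this with $|s_{k+1}-s_k|\le2\Lambda^2$. Thus $|s_k-\omega/2|\le2N\Lambda^2\le\omega/4$. Node $v_1$ gains $-\sum_k\psi_k(s_k)$, which is nonpositive by (1). The Lipschitz bound in (11) now gives

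$$\sum_k\psi_k(\omega/2)\ge-8N^2\Lambda^4/\omega. \tag{12}$$

Let $\varphi_k(s)$ be the model loss of $f_k$ after pushing $s$, for $0\le s\le z_k:=|\zeta_{f_k}|$. Moving $\hat x$ back by $\omega/2$ around $C$ is feasible in Step 2, so

$$\sum_k\big(\varphi_k(z_k)-\varphi_k(z_k-\omega/2)\big)\le0 .$$

By convexity, the $k$th summand is at least $\varphi_k(\omega/2)-\varphi_k(0)$. On $e$ the model is quadratic, and the summand exceeds this lower bound by

$$\frac{p_j|\tau_2(x_e)|}{p_i^2}\,\omega\,(D-\omega/2)\ \ge\ \frac{p_j|\tau_2(x_e)|\delta^2}{4A}.$$

Since $\tilde\lambda\ge\lambda$, we also have $\varphi_k(\omega/2)-\varphi_k(0)\ge\psi_k(\omega/2)-r_{f_k}$. Together with (12), these inequalities give

$$p_j|\tau_2(x_e)|\delta^2\le4A\sum_{f\in C}r_f+64A^2N^2\Lambda^4/D,$$

which implies (9).

For (10), take $u\ne v$. Put $\sigma:=p_uE_u(\Delta')\le H\le\omega$ and $\mu:=\Lambda^2/\omega\le1/(8N)$. By (11), for $0\le b\le\omega$, pushing $b/(1+\mu)$ on an arc of $C$ removes at most $b$ and adds at least $(1-2\mu)b$. Push in this way along $C$ from $u$ to $v$, starting from $x^*$ with $b=\sigma$ and multiplying $b$ by $1-2\mu$ after each arc. Node $u$ loses at most $\sigma$, node $v$ gains at least $\sigma/2$, and no other node loses anything.

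Average the resulting flow with a point of $K(\Delta')$ attaining $E_u(\Delta')$. By concavity, the average lies in $K(\Delta')$ and has $p_vh_v^{\Delta'}\ge\sigma/4$. This proves (10). □

Combining Props. 1 and 2 with (4) bounds the number of iterations.

**Proposition 3.** *The method stops after $O\big(Ad^3(\log L+d\log\Lambda)\big)$ iterations.*

*Proof.* We claim that in each iteration that does not stop, some nonlinear arc $f$, with head $v$, satisfies

$$E_v(\Delta^+)/E_v(\Delta)\le\min\{1/2,\ G\theta_f^{1/2}\}. \tag{13}$$

Let $e$ be the arc in (4). If $\beta_e(a_e,x_e^*)\le G\theta_eE_j$, take $f=e$. Otherwise $e$ is free and satisfies (7). Define $\delta$ and $D$ as in Prop. 2.

Suppose first that $D\le\Lambda^4\theta_e^{-1/2}$. By (6), $p_j|\gamma_e(\hat x_e)-\gamma_e(x_e^*)|\le D+\Lambda^2$. Then (7) and (3) give $\delta/|I_e|\le G\theta_e^{1/2}$. By Lemma 1(a), $\beta_e(a_e,x_e^*)\le G\theta_eE_j$, and again $f=e$ works.

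If $D$ is larger, apply Prop. 2, and let $f$ maximize $\theta_f$ over the nonlinear arcs of $C$. By (7), (9) and Prop. 1,

$$p_j\beta_e(a_e,x_e^*)\le3p_j|\tau_2(x_e)|\delta^2\le G\theta_f^{1/2}.$$

Using (3), (10) and (4) in turn,

$$\frac{E_v(\Delta^+)}{E_v(\Delta)}\le4p_vE_v(\Delta^+)\le16p_jE_j(\Delta^+)\le\min\{G\theta_f^{1/2},\ 16H/\Lambda\}.$$

This proves (13).

Charge the iteration to $f$ and to the critical value that defines $T:=T_f$. The number $\log E_v$ never increases. In a charged iteration it falls by at least $\max\{1,\ T/(2d)-\log G\}$. Hence a fixed pair is charged $O(d\log G)$ times with $T\le4d\log G$.

For larger $T$ the fall is at least $T/(4d)$. So on each side of the critical value there are at most $4d+1$ charges with $T$ in any one interval $[2^r,2^{r+1})$. By (3) and Lemma 2(a), no fall exceeds $O(L)$, so $T=O(dL)$. Each pair is therefore charged $O(d^2\log\Lambda+d\log(dL))$ times, and there are at most $Ad^2$ pairs. □

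## 4. An implementation of the anchor method

It remains to compute balanced prices and to perform the jump. Both procedures repeatedly replace an estimate known within a factor of order $B^2$ by one known within a factor of order $B$. The parameter $B$ descends through the numbers $2^{2^k}$, which are tabulated by repeated squaring.

**Proposition 4.** *Given a feasible flow $x$, one can either find balanced prices or certify that its gap is at most $1/W$, in $\mathrm{poly}(H,d)(\log L)^2$ operations.*

*Proof.* Let $P$ be the set of $p\ge0$ for which every term of (2), evaluated at $y=x$, is at most 1. This set is convex and contains $0$ and the constant vector $1/(3W)$. Moreover,

$$Q(p)\le1\ \Rightarrow\ p\in P\ \Rightarrow\ Q(p)\le H .$$

The condition $\lambda_e(x_e)\le1$ consists of two families of inequalities:

$$p_j\le\frac{1+p_iz}{\gamma_e(x_e+z)-\gamma_e(x_e)}\quad(0<z\le c_e-x_e),$$

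$$p_i\le\frac{1+p_j(\gamma_e(x_e)-\gamma_e(x_e-z))}{z}\quad(0<z\le x_e).$$

The first family is omitted if $\gamma_e$ is constant. Write either family as $p_v\le\phi_z(p_u)$. Each $\phi_z$ is affine, with nonnegative slope and intercept at least $1/(Wz)$. Concavity of $\gamma_e$ gives

$$\phi_{z'}(\pi)\le2\phi_z(\pi/2)\qquad\text{for } z/2\le z'\le z,\ \pi\ge0. \tag{14}$$

Put $\Pi:=8HW^2$. Define a polytope $P'$ by adding the bounds $p_i\le\Pi$ and keeping, in each family, only the largest $z$ and its successive halves, down to the first one below $1/(W\Pi)$. Smaller $z$ give redundant inequalities. By (14), $P'/2\subset P$. Since $P'$ is closed under coordinatewise maxima, it has a greatest element $\bar p$, and $1/(3W)\le\bar p_i\le\Pi$.

For each family, let $F$ be the minimum of its $O(L)$ retained functions. Then $F(\pi)/\pi$ is nonincreasing. As a function of $z$, $\phi_z(\pi)$ is a positive convex function divided by a positive concave one. It is therefore unimodal, and constant only where it is minimal. Binary search thus finds a function attaining $F(\pi)$ with $O(\log L)$ evaluations.

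Suppose that a vector $b$ is known with $\bar p\le b\le B^2\bar p$. Relax $P'$ by keeping, in each family, only functions attaining $F$ at $b_u/B$ and at $b_u/B^2$, and add the bounds $p\le b$. Use (LP) to find the greatest element $b'$ of this system. Then $\bar p\le b'\le b$. One of the two evaluation points, say $w$, satisfies $w\le b_u'\le Bw$. Therefore

$$b_v'\le(b_u'/w)F(w)\le B\,F(b_u'/B).$$

It follows that $b'/B\in P'$, and so $b'\le B\bar p$.

Start from the constant vector $\Pi$. After $O(\log L)$ rounds, the last with $B=2$, we obtain $p:=b'/4\in P$ with $p\ge\bar p/4$.

If some $p_i\ge2HW^2$, then $\Delta/(2W)\le E_i\le H/p_i$ shows that $\Delta\le1/W$. Otherwise all coordinates of $\bar p$ are less than $\Pi$. In that case every $\pi\in P$ satisfies $\pi\le\bar p$. Indeed, a vector of $P$ with a coordinate above $\Pi$ could be scaled to a vector of $P'$ with a coordinate equal to $\Pi$.

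By the minimax theorem on the compact set of flows,

$$E_i=\inf\{Q(\pi)\mid\pi\ge0,\ \pi_i\ge1\}.$$

For any $E>E_i$, some such $\pi$ has $\pi/E\in P$. Thus $\bar p_iE_i\ge1$, and $p$ is balanced. □

To jump, we guess a target gap $\Delta'$ with $W^{-O(1)}\le\Delta'\le2W$. Write $E_i':=E_i(\Delta')$. Call the target *admissible* if every nonlinear arc satisfies

$$\min\{\beta_e(a_e,x_e^*),\ \Lambda^{-4}E_j\}\le\Lambda^{-2}E_j'. \tag{15}$$

In words, either the anchor is accurate at the target, or the range of the head has not shrunk much.

For each nonlinear arc, divide $I_e$ into $\Lambda^3$ equal parts. Let $\gamma_e^+\ge\gamma_e$ be the minimum of the tangents at $a_e$ and at the endpoints of these parts. Let $g^+\ge g$ be the corresponding surplus function. For a positive vector $\sigma$, let $X(\sigma)$ be the set of flows with $y_e\in\mathcal B_e(a_e,\Lambda^4\sigma_j)$ on every nonlinear arc.

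**A trial at the target $\Delta'$**

**Step T1:** Put $\sigma_t:=\Delta'$ and $\sigma_i:=2W$ for $i\ne t$. Let $B$ be the least number of the form $2^{2^k}$ with $B\ge4W^2/\Delta'$.

**Step T2:** Put $\mu:=1/(4\Lambda^8B)$. Compute the maximum $V$ of $g_t^+$ over the $y\in X(\sigma)$ with $g_i^+(y)\ge0$ for all $i\ne t$. Add the constraint $g_t^+(y)\ge V-2\Delta'/\mu$, and compute the maximum of each $g_i^+$, $i\ne t$, over the resulting set. Take these maxima as the new $\sigma_i$. If $B>2$, replace $B$ by $\sqrt B$ and repeat this step.

**Step T3:** For each nonlinear arc, divide its interval in $X(\sigma)$ into $\Lambda^8$ equal parts and replace $\gamma_e$ by its piecewise linear interpolant. Solve (P) over $X(\sigma)$ with these gains. Return the better of this solution and $x$.

If a program is infeasible, or some $\sigma_i<\Delta'/(2W)$, the trial returns $x$ at once. With one parallel arc per linear piece, every program above is an instance of (LP).

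**Proposition 5.** *A trial takes $\mathrm{poly}(H,d)(\log L)^2$ operations and returns a feasible flow of gap at most $\Delta$. If $\Delta'$ is admissible, that gap is also at most $\Delta'$.*

*Proof.* There are $O(\log L)$ rounds. Each uses at most $N$ linear programs and at most $A$ calls of Lemma 1(d). The interpolants in Step T3 lie below the gains, so the output is feasible.

Let $\Delta'$ be admissible. In either case of (15), Lemma 1(a) and (5) show that each nonlinear arc has a tangency point $b_e$ of $\gamma_e^+$ such that

$$\beta_e(b_e,x_e^*)\le\Lambda^{-2}E_j',\qquad\text{and also}\qquad\beta_e(a_e,x_e^*)\le\Lambda^3E_j'. \tag{16}$$

By Lemmas 2(c) and 1(c), every $y\in K(\Delta')$ has $\beta_e(a_e,y_e)\le\Lambda^4E_j'$. Hence $K(\Delta')\subset X(\sigma)$ whenever $\sigma\ge E'$.

We show that each round starts with

$$E'\le\sigma\le16\Lambda^8B^2E'. \tag{17}$$

This holds initially by Lemma 2(a). Assume (17), and let $0<\nu\le\mu$. We claim that if $y\in X(\sigma)$ has $g_i^+(y)\ge0$ for $i\ne t$ and $g_t^+(y)\ge v^*-\Delta'/\nu$, then

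$$g_t^+(y)\le v^*+\Delta'/\nu,\qquad g_i^+(y)\le2E_i'/\nu\quad(i\ne t). \tag{18}$$

Put $y^\nu:=x^*+\nu(y-x^*)$. By Lemma 1(a),(d) and (17),

$$\beta_e(x_e^*,y_e^\nu)\le\nu^2\Lambda^5\sigma_j\le\Lambda^{-3}E_j'.$$

By (16) and Lemma 1(a),(c), the error $\gamma_e^+-\gamma_e$ at $y_e^\nu$ is at most $\kappa\Lambda^{-2}E_j'$. The errors on the arcs into any node $v$ therefore total at most $E_v'/N$. Concavity of $g^+$ gives

$$g(y^\nu)\ge(1-\nu)g(x^*)+\nu g^+(y)-E'/N .$$

Let $w$ be the midpoint of $y^\nu$ and the point $z\in K(\Delta')$ of Lemma 2(b). The surplus of $z$ cancels the last term, and we get

$$2h_t^{\Delta'}(w)\ge\Delta'+\nu\big(g_t^+(y)-v^*\big),\qquad2h_i^{\Delta'}(w)\ge\nu g_i^+(y)\quad(i\ne t).$$

The right sides are nonnegative, so $w\in K(\Delta')$. The left sides are then at most $2\Delta'$ and $2E_i'$, respectively. This proves (18).

Since $x^*\in X(\sigma)$, we have $V\ge v^*$. Then (18) with $\nu=\mu$ gives $V\le v^*+\Delta'/\mu$. So the threshold $V-2\Delta'/\mu$ lies between $v^*-2\Delta'/\mu$ and $v^*-\Delta'$. The set used for the new $\sigma_i$ therefore contains $K(\Delta')$, and its points satisfy the hypothesis of (18) with $\nu=\mu/2$. The new vector satisfies

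$$E'\le\sigma\le4E'/\mu=16\Lambda^8BE',$$

which is (17) for the next round. In particular, the trial does not return early in Step T2.

After the last round, $\sigma\le\Lambda^9E'$. Each interval in Step T3 has $\beta$-value at most $\Lambda^{14}E_j'$, so each interpolation error is at most $\Lambda^{-2}E_j'$. The surplus of $z$ covers these errors. Thus $z$ is feasible in Step T3, with value at least $v^*-\Delta'$. □

A binary search over targets now completes the implementation.

**Proposition 6.** *Step 3 can be performed in $\mathrm{poly}(H,d)(\log L)^3$ operations.*

*Proof.* After each trial, apply Prop. 4 to its output. If this certifies a gap of at most $1/W$, stop. Otherwise we obtain balanced prices $p'$, and we call the trial *successful* if $p_t'\ge1/(4\Delta')$. By (3) at the sink, an output of gap at most $\Delta'$ is successful, and a successful output has gap at most $4H\Delta'$.

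The target $2W$ is successful, while no target below $1/(8HW^2)$ is. Bisect on the exponent, keeping a successful upper end and an unsuccessful lower end. After $O(\log L)$ trials we have a power of two $\Delta'$ that is unsuccessful while $2\Delta'$ is successful.

Let $(x^+,p^+)$ come from the trial at $2\Delta'$. Then $\Delta^+\le\min\{\Delta,8H\Delta'\}$. By Prop. 5, $\Delta'$ is not admissible, so some nonlinear arc violates (15). Lemma 2(a) gives $E_j(\Delta^+)\le8HE_j(\Delta')$, and (4) follows. □

We can now remove the assumption on $x^0$ and state the main result.

**Theorem 1.** *In (P), let the gains be concave nondecreasing polynomials of degree at most $d$. Let $U\ge2$ bound all $|s_i|$ and $c_e$, and all $|\gamma_e|$ and $\gamma_e'$ on $[0,c_e]$. For $0<\epsilon\le1/2$, a deterministic algorithm using*

$$\mathrm{poly}(N,A,d)\,\big(\log\log(U/\epsilon)\big)^4$$

*operations either correctly reports that (P) is infeasible, or returns a flow $x$ such that*

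$$g_i(x)\ge-\epsilon\quad\forall\, i\ne t,\qquad g_t(x)\ge g_t(y)-\epsilon\quad\text{for every feasible } y .$$

*Proof.* The number $S:=(A+1)U$ bounds every surplus in magnitude. For each $i\ne t$, add an arc from $t$ to $i$ with linear gain factor $\epsilon/(3S)$ and capacity $3S(S+1)/\epsilon$. Saturating the new arcs gives a flow $x^0$ as required in Sect. 2.

Repeated squaring gives a valid $W\ge1/\epsilon$ for the enlarged network with $L=O(\log(NAdU/\epsilon))$. By Props. 3, 4 and 6, the anchor method finds a feasible flow of gap at most $\epsilon$ in that network within the stated bound.

Let $x$ be its restriction to the original arcs, and let $Z$ be the total flow on the new arcs. Every feasible $y$ for (P) satisfies $g_t(x)-Z\ge g_t(y)-\epsilon$, which implies $Z\le3S$. If $Z>3S$, report infeasibility. Otherwise the new arcs deliver at most $\epsilon$ in total, and $x$ has both required properties. □

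## 5. Exact decisions

The problem PosSLP asks whether an integer built from 1 by a given circuit of additions, subtractions and multiplications is positive. Any polynomial number of operations on rational inputs can be simulated in polynomial time with a PosSLP oracle, by keeping circuits for numerators and denominators [2]. Theorem 1 reaches a doubly exponentially small error within such a budget, and this suffices for exact answers.

**Theorem 2.** *Let (P) have concave nondecreasing polynomial gains, given by full lists of coefficients, and let all data be rational numbers written in binary. Deciding whether (P) is feasible, and deciding whether it has a feasible flow of value at least a given rational number, are both in $\mathrm P^{\mathrm{PosSLP}}$.*

*Proof.* The second question reduces to the first: subtract the threshold from $s_t$, make $t$ an ordinary node, and add an isolated sink. Let $n$ be the input length, and let

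$$\xi:=\max_x\min_{i\ne t}g_i(x),$$

the maximum being over flows. Then (P) is feasible exactly when $\xi\ge0$.

The set $(-\infty,\xi]$ is defined by a formula with $A$ existential variables and one free variable. Its polynomials have degree at most $d$ and integer coefficients of $\mathrm{poly}(n)$ bits. Quantifier elimination [3] gives an equivalent quantifier-free formula whose polynomials have integer coefficients of at most $\mathrm{poly}(n)\,d^{O(A)}$ bits. The endpoint $\xi$ is a root of one of its nonzero polynomials. By Cauchy's root bound, there is a polynomial $m=m(n)$ such that either $\xi=0$ or $|\xi|>2^{-2^m}$.

Compute $\epsilon:=2^{-2^m}$ by $m$ squarings, and run the algorithm of Theorem 1 with $U=2^{\mathrm{poly}(n)}$. It uses $\mathrm{poly}(n)$ operations. A report of infeasibility is correct. If it returns a flow, then $\xi\ge-\epsilon$, so $\xi\ge0$. □

Removing the oracle would put the sum-of-square-roots problem (see [2]) in P. Given positive integers $b_1,\dots,b_k$, give node $i$ the supply $b_i-b_i^2$ and give the sink the supply $\sum_ib_i$. Join $t$ to $i$ by an arc of capacity $b_i$ and gain $2b_ix-x^2$. Then $g_i=b_i-(b_i-x_i)^2$ and $g_t=\sum_i(b_i-x_i)$, so the optimal value is $\sum_i\sqrt{b_i}$.

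Two questions remain. We do not know whether the exponent 4 in Theorem 1 can be lowered to 1, although the iteration count in Prop. 3 is already linear in $\log\log(U/\epsilon)$. We also do not know whether arc costs, as in [17], can be allowed together with nonlinear gains. An arc with a cost affects the objective as well as its two end nodes, and the cycle argument of Prop. 2 then no longer applies.
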